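# The Optimal Convergence Rate for the Trust Region Subproblem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the nonconvex trust region subproblem can be solved with Hessian-vector products. Suppose that the Hessian of the Lagrangian at the global minimizer has spectrum in $[\gamma,L]$, with $L\ge2\gamma>0$. In the first part, we find the worst-case error of the Lanczos solver at every iteration up to absolute constants. We also find the sharp constant well before and well after linear convergence sets in. In the second part, we prove that no algorithm, randomized or not, can save more than one product in the worst case. For accuracy $\epsilon$ below a small multiple of $L$, the optimal number of products is

$$\Theta\Big(\sqrt{\tfrac{L}{\gamma+\epsilon}}\;\ln\big(2+\tfrac{\gamma}{\epsilon}+\tfrac{\epsilon}{\gamma}\big)\Big).$$

For fixed $\epsilon/L$ this is logarithmic in the condition number $L/\gamma$, whereas earlier bounds in these parameters grow like its square root. Without any assumption on $\gamma$, we show that $(1+o(1))\sqrt{L/(32\epsilon)}\,\ln d$ products suffice in dimension $d$, and that this constant is optimal in high dimension.

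## 1 Introduction

Each step of a trust region method minimizes a possibly indefinite quadratic over a ball. In large problems, such as neural network training, the Hessian is available only through its products with vectors. The cost of a step is therefore measured by the number of these products.

Anonymous (n.d.) studies gradient descent inside the ball, followed by gradient descent on the sphere. Theorems 3 and 8 of that paper state that this procedure reaches the global minimizer in the "easy case" and converges linearly after an unspecified number of iterations. The strongest guarantees we know of are those of Carmon & Duchi (2018; 2020) for the Lanczos solver. They give a linear rate governed by a condition number $\kappa=L/\gamma$. They also give a sublinear rate governed by the angle between the gradient and the lowest eigenvector. The first bound is uninformative for about $\sqrt\kappa$ iterations, and the second can be vacuous for any value of $\kappa$.

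In this paper we find the optimal rate over the whole run. Let $E_t$ be the worst-case error after $t$ Lanczos steps. We prove that

$$E_t\sim\begin{cases}\dfrac L2\tanh^2\Big(\dfrac{\ln(\kappa/t^2)}{2t}\Big)&\text{as }t/\sqrt\kappa\to0,\\[3mm] \dfrac{8\gamma L}{(\sqrt L+\sqrt\gamma)^2}\Big(\dfrac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2t}&\text{as }t/\sqrt\kappa\to\infty,\end{cases}$$

and we determine $E_t$ up to constants in between. We then show that no randomized algorithm with $t-1$ products can guarantee an error below $E_t$. The table lists some consequences for the number of products.

| Setting | Earlier guarantee | This paper |
|---|---|---|
| $\epsilon/L$ fixed and small, $\kappa\to\infty$, all dimensions | $O(\sqrt\kappa)$ | $\Theta(\ln\kappa)$ |
| $\epsilon\asymp\gamma$, $\kappa\to\infty$, all dimensions | $O(\sqrt\kappa\ln\kappa)$ | $\Theta(\sqrt\kappa)$ |
| hard case allowed, $d\to\infty$ | $(1+o(1))\sqrt{L/(2\epsilon)}\ln d$ | $(1+o(1))\sqrt{L/(32\epsilon)}\ln d$ |

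The solver is due to Gould et al. (1999), and its random perturbation to Carmon & Duchi (2018). Our contribution is the analysis and the matching lower bounds. Earlier proofs construct a good vector and then correct its norm. We instead use duality to write the error exactly as a one-parameter problem in polynomial approximation.

## 2 Background and Related Work

### 2.1 Trust region subproblem

After scaling the radius to one, the subproblem is

$$\min_{\|z\|\le1}f(z):=\tfrac12z^\intercal Hz+g^\intercal z,\tag{1}$$

with $H\in\mathbb R^{d\times d}$ symmetric. Let $s$ be a global minimizer, let $\lambda$ be its Lagrange multiplier, and put $A=H+\lambda I$.

For $0\le\gamma<L$, let $\mathcal C(\gamma,L)$ be the class of instances, of any dimension, for which the spectrum of $A$ lies in $[\gamma,L]$. This does not require $f$ to be convex. The extreme eigenvalues of $A$ are also the quantities that Anonymous (n.d.) uses to bound the asymptotic rate.

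An *algorithm* receives $g$, adaptively requests products $Hx$ for vectors $x$ of its choice, and returns a point $z$ of the unit ball. It may be randomized and may know $\gamma$ and $L$. Its *error* is $f(z)-f(s)$. Arithmetic is exact.

### 2.2 Subproblem solvers

Projected gradient methods for (1) are analyzed by Beck & Vaisbourd (2018) and Jiang & Li (2022). Randomized solvers with $\tilde O(\epsilon^{-1/2})$ products are given by Hazan & Koren (2016), Ho-Nguyen & Kılınç-Karzan (2017) and Wang & Xia (2017). For the Lanczos solver, Zhang et al. (2017) and Jia & Wang (2021) prove linear rates governed by $\sqrt\kappa$.

For indefinite $H$, Carmon & Duchi (2018, Theorem 1) bound the error of the Lanczos solver by both

$$36\,(f(0)-f(s))\,e^{-4t/\sqrt\kappa}\qquad\text{and}\qquad\frac{\lambda_d-\lambda_1}{(t-\frac12)^2}\Big[4+\frac12\ln^2\frac{2\|g\|}{|g^{(1)}|}\Big],\tag{2}$$

in the notation below. Their Corollary 2 adds a random starting vector and obtains, with probability $1-\delta$, the bound

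$$\frac{\lambda_d-\lambda_1}{(t-1)^2}\Big[16+2\ln^2\frac{2\sqrt d}{\delta}\Big].\tag{3}$$

### 2.3 Lower bounds

Carmon & Duchi (2018) give lower bounds for deterministic methods in terms of the parameters in (2). For convex quadratics, sharp deterministic bounds are classical (Nemirovsky, 1992).

For randomized methods, the order of magnitude is known in two limiting problems. These are eigenvector computation (Simchowitz et al., 2018) and linear systems (Dereziński et al., 2026; Shamir, 2026). We use the reduction of adaptive algorithms to block Krylov spaces introduced by Chewi et al. (2024). Our version follows the idea of Shamir (2026); see also Chen et al. (2026).

**Notations:** The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_d$, and $x^{(i)}$ denotes the coordinates of $x$ in a corresponding orthonormal eigenbasis. We write $\mathcal K_t(x)=\operatorname{span}\{x,Hx,\dots,H^{t-1}x\}$ and

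$$D=L-\gamma,\quad\kappa=\frac L\gamma,\quad\tau=\frac t{\sqrt\kappa},\quad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\Lambda_t=\frac{8\gamma L}{(\sqrt L+\sqrt\gamma)^2}\,\rho^{2t}.$$

Note that $2\gamma\rho^{2t}\le\Lambda_t\le8\gamma\rho^{2t}$ and $\rho^t\le e^{-2\tau}$. If $\kappa\ge2$, then also $\rho^{2t}\ge e^{-5\tau}$. We set $\kappa=\infty$ when $\gamma=0$. Finally, $T_k$ is the Chebyshev polynomial of the first kind, $\ln_+=\max\{\ln,0\}$, and $\asymp$ means equality up to absolute constant factors.

## 3 Optimal Trust Region Subproblem Solver

**Algorithm 1** Lanczos subproblem solver

```
Input: gradient g, products with H, budget t, perturbation size σ ≥ 0.
1: Replace g by g + σω, with ω uniform on the unit sphere.
2: Run at most t Lanczos steps to get an orthonormal basis Q of K_t(g)
   and the tridiagonal matrix T = QᵀHQ.
3: Find a global minimizer y of ½ yᵀTy + (Qᵀg)ᵀy subject to ‖y‖ ≤ 1.
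4: return z_t = Qy.
```

Algorithm 1 uses at most $t$ products. Until Section 3.3 we take $\sigma=0$, so the method is deterministic and needs no problem parameters. Define

$$e_t=f(z_t)-f(s),\qquad E_t=\sup_{\mathcal C(\gamma,L)}e_t.$$

The $k$-th iterate of Anonymous (n.d.) lies in $\mathcal K_{k+1}(g)$, so when feasible it has error at least $e_{k+1}$. All proofs are in the appendix.

### 3.1 Properties of global minimum

We start from the classical optimality conditions (Conn et al., 2000, Chapter 7).

**Lemma 1.** *(Global minimum) A feasible point $s$ solves (1) if and only if there is $\lambda\ge0$ such that $A=H+\lambda I$ satisfies $As=-g$, $A\succeq0$ and $\lambda(1-\|s\|)=0$.*

In particular $\lambda_1+\lambda\ge|g^{(1)}|$. So every easy-case instance, meaning one with $g^{(1)}\neq0$, belongs to a class with $\gamma>0$. Also, for every $z$,

$$2\big(f(z)-f(s)\big)=(z-s)^\intercal A(z-s)+\lambda(\|s\|^2-\|z\|^2).\tag{4}$$

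Let $\mu=\sum_i(s^{(i)})^2\delta_{\lambda_i+\lambda}$, a measure on $[\gamma,L]$ of mass $\|s\|^2\le1$. Define

$$J(\theta)=\inf_{z\in\mathcal K_t(g)}\Big\{(z-s)^\intercal A(z-s)+\theta(\|s\|^2-\|z\|^2)\Big\}.\tag{5}$$

This function is concave, because it is an infimum of affine functions. For a polynomial $u$ with $u(\theta)=1$, define the polynomial

$$P_{\theta,u}(a)=\frac{a^2u(a)^2-\theta^2}{a-\theta}.$$

**Lemma 2.** *(Dual form of the error) Let $\gamma>0$ and $g\ne0$. Then $2e_t=\max_{0\le\theta\le\lambda}J(\theta)$, every maximizer is less than $L$, and*

$$J(\theta)=\inf\Big\{\int P_{\theta,u}\,d\mu:\ \deg u\le t,\ u(\theta)=1\Big\}.\tag{6}$$

*Moreover, at any $a\neq\theta$ where $(1-u(a)^2)/(a-\theta)>0$,*

$$P_{\theta,u}(a)\le\frac{(a-\theta)\,u(a)^2}{1-u(a)^2}.\tag{7}$$

The maximizing $\theta$ is the amount by which the multiplier of the projected problem falls short of $\lambda$. Maximizing over instances gives an exact formula.

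**Proposition 1.** *For $\gamma>0$,*

$$E_t=\frac12\sup_{0\le\theta<L}\ \inf_S\ \max_{a\in[\gamma,L]}\frac{a^2S(a)-\theta^2}{a-\theta},$$

*where $S$ ranges over polynomials of degree at most $2t$ that are nonnegative on $\mathbb R$ and satisfy $S(\theta)=1$.*

### 3.2 Convergence of iteration

The function $F(x)=(\sinh x-x)/x^3$ increases from $1/6$ to $\infty$ on $(0,\infty)$. Let $X(v)$ be the solution of $F(x)=v/4$ when $v>2/3$, and let $X(v)=0$ otherwise. Then $X$ is nondecreasing, and

$$X(v)\le2\ln_+(8v),\qquad X(v)\sim\ln v\quad(v\to\infty).\tag{8}$$

**Theorem 3.** *(Global rate) Let $\gamma>0$ and $t\ge1$. Every instance in $\mathcal C(\gamma,L)$ satisfies the following bounds.*

*(a)* $\displaystyle e_t\le\min\Big\{\frac D2,\ \ \frac{3D}{8t(t+1)}+\frac D2\tanh^2\Big(\frac1{2t}X\Big(\frac D{\gamma t^2}\Big)\Big)\Big\}.$

*(b)* $\displaystyle e_t\le\frac D{(t-\frac12)^2}\Big[4+\frac12\ln_+^2\frac{2\min\{\|g\|,\,4D/t^2\}}{\gamma}\Big].$

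*(c) If $\tau\ge4$, then $e_t\le(1+600\tau e^{-2\tau})\Lambda_t\le16\gamma\rho^{2t}$.*

**Remarks:** Let $H$ be indefinite, and take $\gamma=\lambda_1+\lambda$ and $L=\lambda_d+\lambda$. Since $\gamma\ge|g^{(1)}|$, part (b) implies the second bound in (2) on every such instance. It stays finite when $g^{(1)}=0$ and $\gamma>0$, and its logarithm vanishes once $t^2\ge8\kappa$.

By (4), $f(0)-f(s)\ge\gamma/2$ on these instances. Hence part (c) implies the first bound in (2) for $\tau\ge4$. It gains a factor of order $\kappa$ when $f(0)-f(s)\asymp L$.

Our main theorem says that (a) and (c) are sharp.

**Theorem 4.** *(Sharp rate) Uniformly over $t\ge1$ and $0<\gamma<L$,*

$$E_t=(1+o(1))\,\frac L2\tanh^2\Big(\frac{\ln(1/\tau)}t\Big)\qquad\text{as }\tau\to0,$$

$$E_t=\big(1+O(\tau e^{-2\tau})\big)\,\Lambda_t\qquad\text{as }\tau\to\infty.$$

*If $\kappa\ge2$, then $E_t\asymp L\min\{1,\ t^{-2}\ln^2(2/\tau)\}$ for all $\tau\le1$, and $E_t\asymp\gamma\rho^{2t}$ for all $\tau\ge1$.*

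### 3.3 The hard case

When $\gamma=0$, the space $\mathcal K_t(g)$ may miss the minimizer for every $t$. A perturbation of size $\sigma=L/t^2$ creates a gap $\gamma$ of order at least $L/(t^2\sqrt d)$. Theorem 3(a) depends on this gap only through $\gamma t^2$, so the logarithm that results involves neither $t$ nor $\|g\|$.

**Theorem 5.** *Let $d\ge3$ and $\delta\in(0,1)$. Consider any instance of (1) and any $L>0$ with $\lambda_d-\lambda_1\le L$. With probability at least $1-\delta$, Algorithm 1 with $\sigma=L/t^2$ has error at most*

$$\frac{L}{8t^2}\Big(19+X\big(\sqrt d/\delta\big)^2\Big).$$

*For fixed $\delta$ and $d\to\infty$, this equals $(1+o(1))\,L\ln^2d/(32t^2)$.*

The leading term is 16 times smaller than that of (3). It equals the leading term of the Lanczos bound for the eigenvalue problem, which is the case $g=0$ (Kuczyński & Woźniakowski, 1992).

## 4 Optimality among All Algorithms

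### 4.1 Lower bounds

**Theorem 6.** *(At most one product can be saved) Let $\gamma>0$, $t\ge1$, $0\le\epsilon<E_t$ and $\delta>0$. For every randomized algorithm that uses at most $t-1$ products, there is an instance in $\mathcal C(\gamma,L)$ on which its error exceeds $\epsilon$ with probability at least $1-\delta$.*

The instance in Theorem 6 may have very large dimension. The next result controls the dimension. Put

$$\Lambda_t^-=\Big(\frac{1-e^{-2\tau}}{1+4\tau e^{-4\tau}}\Big)^2\Lambda_t,\qquad\Gamma=\min\Big\{\frac\kappa{t^2},\frac{\sqrt d}t\Big\}.$$

**Theorem 7.** *Consider any randomized algorithm that uses at most $t-1$ products.*

*(a) For $\gamma\ge0$, there is a $d$-dimensional instance in $\mathcal C(\gamma,L)$ on which, with probability $1-o(1)$, its error is at least*

$$(1-o(1))\,\frac L2\tanh^2\Big(\frac{\ln\Gamma}{2t}\Big).$$

*Both $o(1)$ terms depend only on $\Gamma$ and vanish as $\Gamma\to\infty$.*

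*(b) There is an absolute constant $C_1$ with the following property. For $\gamma>0$ and $d\ge C_1t^2$, there is a $d$-dimensional instance in $\mathcal C(\gamma,L)$ on which its error is at least $\Lambda_t^-/4$ with probability at least $0.9$.*

### 4.2 The optimal number of products

Let $Q_d(\epsilon)$ be the least budget of products with which some algorithm has error at most $\epsilon$, with probability at least $2/3$, on every $d$-dimensional instance in $\mathcal C(\gamma,L)$. We write $d=\infty$ when the guarantee must hold in all dimensions, and in that case assume $\gamma>0$. With $t_\epsilon=\min\{t\ge1:E_t\le\epsilon\}$, Theorem 6 gives

$$t_\epsilon-1\le Q_\infty(\epsilon)\le t_\epsilon.\tag{9}$$

**Theorem 8.** *(Complexity) Let $\kappa\ge2$.*

*(a) Put*

$$N=\sqrt{\frac L{\gamma+\epsilon}}\ \ln\Big(2+\frac\gamma\epsilon+\min\Big\{\frac\epsilon\gamma,\,d\Big\}\Big).$$

*There are absolute constants $c,C>0$ such that $Q_d(\epsilon)\asymp N$ whenever $0<\epsilon\le cL$ and $d\ge CN^3$.*

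*(b) If $\epsilon/\gamma\to0$, then $\displaystyle Q_\infty(\epsilon)\sim\frac{\ln(\gamma/\epsilon)}{2\ln(1/\rho)}$.*

*(c) If $\epsilon/L\to0$, $\gamma/\epsilon\to0$ and $\ln(L/\epsilon)/\ln d\to0$, then*

$$Q_d(\epsilon)\sim\sqrt{\frac L{8\epsilon}}\ \ln\min\Big\{\frac\epsilon\gamma,\sqrt d\Big\}.$$

*Parts (a) and (c) include the case $d=\infty$ and the case $\gamma=0$.*

## 5 Discussion

We have replaced the asymptotic linear rate for the trust region subproblem by the optimal rate at every iteration. The Lanczos solver attains it without tuning. In the regime of Theorem 8(c), randomization improves the leading term only when $\ln(\epsilon/\gamma)$ exceeds $\ln\sqrt d$. After rescaling, Theorem 3 also applies to cubic regularization, since its Krylov error is at most that of the associated trust region problem (Carmon & Duchi, 2018, equation (16)).

Some questions remain. For $t\asymp\sqrt\kappa$ we have the exact variational formula of Proposition 1, but our closed forms are sharp only up to constants. Theorem 8(a) does not cover $d<CN^3$. Finally, all our results assume exact products, and neural network training would call for a version with subsampled Hessians.

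## References

Anonymous. Better generalization by efficient trust region method. Manuscript under double-blind review, n.d.

A. Beck and Y. Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM Journal on Optimization*, 28, 2018.

Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018. arXiv:1806.09222.

Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62, 2020.

C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *Journal of the ACM*, 71, 2024.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust Region Methods*. SIAM, 2000.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

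M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM Journal on Optimization*, 9, 1999.

E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Mathematical Programming*, 158, 2016.

N. Ho-Nguyen and F. Kılınç-Karzan. A second-order cone based approach for solving the trust-region subproblem and its variants. *SIAM Journal on Optimization*, 27, 2017.

Z. Jia and F. Wang. The convergence of the generalized Lanczos trust-region method for the trust-region subproblem. *SIAM Journal on Optimization*, 31, 2021.

R. Jiang and X. Li. Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. *Mathematics of Operations Research*, 47, 2022.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13, 1992.

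A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, 20, 1983.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

J. Wang and Y. Xia. A linear-time algorithm for the trust region subproblem based on hidden convexity. *Optimization Letters*, 11, 2017.

L.-H. Zhang, C. Shen, and R.-C. Li. On the generalized Lanczos trust-region method. *SIAM Journal on Optimization*, 27, 2017.

## A Proofs

### A.1 Proof of Lemma 2

For $\theta\le\lambda$, identity (4) and complementary slackness give

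$$2\big(f(z)-f(s)\big)+(\lambda-\theta)(\|z\|^2-1)=(z-s)^\intercal A(z-s)+\theta(1-\|z\|^2).$$

Let $J_1(\theta)$ be the infimum of this expression over $\mathcal K_t(g)$. Weak duality gives $J_1(\theta)\le2e_t$. By Lemma 1 applied on $\mathcal K_t(g)$, equality holds when $\lambda-\theta$ is the multiplier of the projected problem.

At $\theta=0$ the infimum is attained at the conjugate gradient iterate for $Az=-g$ started at zero. These iterates increase in norm (Steihaug, 1983) and terminate at $s$, so they have norm at most one. Hence $J_1(\theta)\le J_1(0)$ for $\theta<0$. On $[0,\lambda]$ we have $J_1=J$, because $\lambda>0$ forces $\|s\|=1$. This proves the formula for $2e_t$.

If $\theta\ge L$, taking $z=-\alpha g$ with $\alpha\to\infty$ shows that $J(\theta)=-\infty$. So every maximizer is less than $L$.

Since $g=-As$, the elements of $\mathcal K_t(g)$ are the vectors $Ap(A)s$ with $\deg p<t$. For such a vector, the expression in (5) is the $\mu$-integral of

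$$a(ap-1)^2+\theta(1-a^2p^2)=a+\theta-2a^2p+(a-\theta)a^2p^2=P_{\theta,u}(a),$$

where $u=1-(a-\theta)p$. This proves (6).

Finally, put $y=a-\theta$ and $k=(1-u^2)/y>0$. Then

$$P_{\theta,u}=yu^2+2\theta u^2-k\theta^2\le yu^2+\frac{u^4}k=\frac{yu^2}{1-u^2}.\qquad\square$$

### A.2 Proof of Proposition 1

Write an admissible $S$ as $|p|^2$ for a complex polynomial $p$ of degree at most $t$, normalized so that $p(\theta)=(1+i)/\sqrt2$. Then $S=(u_1^2+u_2^2)/2$ for real polynomials with $u_1(\theta)=u_2(\theta)=1$. So the infimum in (6) does not change when $u^2$ is replaced by a general $S$.

Every finitely supported probability measure $\mu$ on $[\gamma,L]$ occurs together with every $\lambda\ge0$. To see this, choose a diagonal $A$ and a unit vector $s$ that produce $\mu$, and put $H=A-\lambda I$ and $g=-As$. Instances with $\|s\|<1$ have $\theta=0$, and normalizing their measure can only increase $J(0)$. Therefore

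$$2E_t=\sup_{0\le\theta<L}\sup_\mu\inf_S\int\frac{a^2S(a)-\theta^2}{a-\theta}\,d\mu.$$

The integral is affine in $S$ and in the moments of $\mu$ up to order $2t+1$. These moments range over the convex hull of a compact curve, which is compact. The minimax theorem exchanges $\sup_\mu$ and $\inf_S$, and the inner supremum is then attained at a point mass. $\square$

### A.3 Two families of polynomials

For $0<b<L$, let $x_b(a)=(L+b-2a)/(L-b)$, which maps $[b,L]$ onto $[-1,1]$. The polynomial $p=T_j\circ x_b$ is positive and convex on $(-\infty,b]$. Writing $x_b(0)=\cosh\beta$, we have

$$-\frac{p'(0)}{p(0)}=\frac{j\tanh(j\beta)}{\sqrt{bL}}\le\frac j{\sqrt{bL}}.\tag{10}$$

The first family is the Dirichlet kernel, familiar from the convex theory (Nemirovsky, 1992). With $n=2t+1$, put

$$W_{b,t}(a)=\frac1n\sum_{k=-t}^tT_{|k|}(x_b(a)).$$

At $a=b+(L-b)\sin^2\varphi$ it equals $\sin(n\varphi)/(n\sin\varphi)$. At $a=b-(L-b)\sinh^2\psi$ it equals $\sinh(n\psi)/(n\sinh\psi)$.

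**Lemma 9.** *Let $t\ge1$, $\gamma\le b<L$, $W=W_{b,t}$ and $h=3D/(4t(t+1))$.*

*(i) For $a\in[b,L]$, we have $W(a)^2\le(1+(a-b)/h)^{-1}$.*

*(ii) For $a=b-(L-b)\sinh^2\psi$ with $\psi>0$, we have $W(a)^2\ge1+(b-a)/h$ and $W(a)\ge\sinh(2t\psi)/(2t\psi)$.*

*Proof.* (i) Since $L-b\le D$, it suffices to show that

$$n^2\csc^2(n\varphi)-\csc^2\varphi\ge(n^2-1)/3$$

for $0<\varphi\le\pi/2$ with $\sin(n\varphi)\ne0$. On $(0,\pi)$, the function $\csc^2x-x^{-2}=\frac13+\frac{x^2}{15}+\cdots$ is a power series with nonnegative coefficients. This proves the claim for $\varphi<\pi/n$. For $\varphi\ge\pi/n$ we have $\sin\varphi\ge2/n$, so the left side is at least $3n^2/4$.

(ii) We have $W(a)=\frac1n\sum_{k=-t}^t\cosh(2k\psi)$ and $\cosh(2k\psi)\ge1+2k^2\sinh^2\psi$. Hence

$$W(a)\ge1+\frac{n^2-1}6\sinh^2\psi\ge1+\frac{b-a}{2h},$$

which gives the first claim.

The end terms of the sum are the largest, so $W(a)$ is at least the trapezoidal average of $x\mapsto\cosh(2x\psi)$ on $[-t,t]$. By convexity, this is at least the integral average, which is $\sinh(2t\psi)/(2t\psi)$. $\square$

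The second family is of Bernstein–Szegő type (Szegő, 1975). Part (iii) below uses the classical alternation argument of de la Vallée Poussin. Put

$$R_k(a)=\sum_{j=-k}^k\rho^{k-|j|}\,T_{|j|}(x_\gamma(a)),\qquad r_k=R_k/R_k(0).$$

**Lemma 10.** *Let $\gamma>0$.*

*(i) If $k\ge\sqrt\kappa$, then $a\,r_k(a)^2\le2\Lambda_k(1+\rho^k)^2$ on $[\gamma,L]$.*

*(ii) For $0\le\theta\le\gamma$, we have $r_k(\theta)\ge1-k\theta/\sqrt{\gamma L}$.*

*(iii) For each $t\ge1$ there are points $a_0<\dots<a_t$ in $[\gamma,L]$ and probability weights $\mu_i>0$ such that $\sum_i\mu_ia_iu(a_i)^2\ge2\Lambda_t^-$ whenever $\deg u\le t$ and $u(0)=1$.*

*Proof.* Let $q=(\sqrt L+\sqrt\gamma)^2/4$, and write $x_\gamma(a)=(\zeta+\zeta^{-1})/2$. Then

$$a=q(1-\rho\zeta)(1-\rho/\zeta),\qquad R_k=\sum_{|j|\le k}\rho^{k-|j|}\zeta^j.$$

For $a\in[\gamma,L]$ we have $\zeta=e^{i\varphi}$ with $\varphi\in[0,\pi]$. Multiplying the two expressions gives

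$$\frac aqR_k(a)=2\operatorname{Re}\big[\zeta^k(1-\rho\zeta)\big]-\rho^k(1-\rho^2).$$

Divide by $|1-\rho\zeta|=\sqrt{a/q}$, which is at least $1-\rho$. This gives

$$\Big|\sqrt{a/q}\,R_k(a)-2\cos\Theta(\varphi)\Big|\le2\rho^k,\qquad\Theta(\varphi)=k\varphi+\arg(1-\rho e^{i\varphi}).\tag{11}$$

The point $a=0$ corresponds to $\zeta=\rho$. Summing the geometric series there gives

$$R_k(0)=\frac{B_k}{(1-\rho^2)\rho^k},\qquad B_k=1+\rho^{2k}\big(k(1-\rho^2)-\rho^2\big).$$

We also have $2\Lambda_k=4q(1-\rho^2)^2\rho^{2k}$ and $1/\sqrt\kappa\le1-\rho^2\le4/\sqrt\kappa$.

(i) If $k\ge\sqrt\kappa$ then $B_k\ge1$, and the claim follows from (11).

(ii) The polynomial $R_k$ is a positive combination of the polynomials $T_j\circ x_\gamma$ with $j\le k$. The claim follows from convexity and (10).

(iii) Take $k=t$, and note that $0<B_t\le1+4\tau e^{-4\tau}$. The continuous function $\Theta$ runs from $0$ to $t\pi$. Let $a_i$ correspond to the first $\varphi$ with $\Theta(\varphi)=i\pi$. By (11),

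$$(-1)^i\sqrt{a_i}\,r_t(a_i)\ge\sqrt{2\Lambda_t^-}.$$

Let $l_i$ be the Lagrange basis for these nodes. The number $l_i(0)$ has sign $(-1)^i$. Put $Z=\sum_i|l_i(0)|/\sqrt{a_i}$ and $\mu_i=|l_i(0)|/(Z\sqrt{a_i})$.

Interpolating $r_t$ at zero gives $1\ge Z\sqrt{2\Lambda_t^-}$. Interpolating $u$ at zero and applying Cauchy–Schwarz gives $1\le Z\big(\sum_i\mu_ia_iu(a_i)^2\big)^{1/2}$. The two inequalities prove the claim. $\square$

### A.4 Proof of Theorem 3

We first check (8). We have $F(x)=\sum_{k\ge0}x^{2k}/(2k+3)!$ and $(2k+1)(2k+2)(2k+3)\le4^{k+2}$. Hence $F(x)\ge\cosh(x/2)/16\ge e^{x/2}/32$, which gives the inequality in (8). The asymptotic relation follows from $\ln F(x)\sim x$.

If $g=0$ then $s=0$ and $e_t=0$. Otherwise fix a maximizer $\theta\in[0,L)$ from Lemma 2, so that $2e_t=J(\theta)$.

**Part (a).** For $u=(L-a)/(L-\theta)$, inequality (7) gives

$$P_{\theta,u}(a)\le\frac{(L-a)^2}{2L-a-\theta}\le D\qquad\text{on }[\gamma,L].$$

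So $e_t\le D/2$. Here and below, the point $a=\theta$ is covered by continuity.

For the second bound take $b=\max\{\gamma,\theta\}$ and $u=W_{b,t}/W_{b,t}(\theta)$. Let $h$ be as in Lemma 9, and let $a\in[\gamma,L]$.

*Case $a>\theta$.* Lemma 9 gives

$$u(a)^2\le\Big(1+\frac{a-b}h\Big)^{-1}\Big(1+\frac{b-\theta}h\Big)^{-1}\le\Big(1+\frac{a-\theta}h\Big)^{-1}.$$

By (7), $P_{\theta,u}(a)\le h$.

*Case $a<\theta$.* Now $b=\theta$. Write $y=\theta-a=(L-\theta)\sinh^2\psi$, so that $y=(L-a)\tanh^2\psi\le D\tanh^2\psi$. Lemma 9 and (7) give

$$P_{\theta,u}(a)\le y+\frac y{u(a)^2-1}\le D\tanh^2\psi+h.$$

Suppose that $P_{\theta,u}(a)>0$. By the definition of $P_{\theta,u}$, this means $a\,u(a)<\theta$. With $x=2t\psi$ we obtain

$$\frac{\sinh x}x\le u(a)<1+\frac ya\le1+\frac{Dx^2}{4\gamma t^2}.$$

Thus $F(x)<D/(4\gamma t^2)$, and so $x\le X(D/(\gamma t^2))$.

In both cases,

$$P_{\theta,u}(a)\le h+D\tanh^2\Big(\frac1{2t}X\Big(\frac D{\gamma t^2}\Big)\Big).$$

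Integrating against $\mu$ proves (a).

**Part (b).** If $\|g\|\ge4D/t^2$, the claim follows from (a) and (8). So assume $\|g\|<4D/t^2$.

Put $\bar a=\int a\,d\mu=-g^\intercal s\le\|g\|$. Taking $z=0$ in (5) gives $2e_t\le\bar a+\theta$. If $\theta\le\bar a$, then $e_t\le\|g\|$ and we are done.

Otherwise $\lambda\ge\theta>0$. Then $\mu$ is a probability measure, and $\|g\|\ge\bar a\ge\gamma$. Since $J(\theta)$ is finite, $A-\theta I$ is positive semidefinite on $\mathcal K_t(g)$. Testing this on $w(A)g$, with $w=(2t-1)W_{\theta,t-1}$, gives

$$\int\frac{(a-\theta)w(a)^2}{L-\theta}\,a^2\,d\mu\ge0.$$

For $a\ge\theta$ the fraction is at most one. For $a=\theta-(L-\theta)\sinh^2\psi$ it equals $-\Phi(a)$, where $\Phi(a)=\sinh^2((2t-1)\psi)$. Extend $\Phi$ by zero for $a\ge\theta$. We obtain

$$\gamma^2\int\Phi\,d\mu\le\int a^2d\mu=\|g\|^2.$$

The function $\Phi$ is convex, because $2\Phi(a)+1=T_{2t-1}(\max\{x_\theta(a),1\})$. Jensen's inequality therefore gives $\Phi(\bar a)\le\|g\|^2/\gamma^2$. Since $\theta-\bar a\le D\psi^2$ for the corresponding $\psi$, we conclude that

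$$e_t\le\bar a+\frac{\theta-\bar a}2\le\|g\|+\frac{D\operatorname{arsinh}^2(\|g\|/\gamma)}{8(t-\frac12)^2}.$$

The claim follows from $\operatorname{arsinh}x\le2\ln(2x)$ for $x\ge1$.

**Part (c).** We first show that $\theta$ is exponentially small. Put $\theta_1=180\gamma e^{-2\tau}$ and $k=\lfloor t/2\rfloor$. Since $\tau\ge4$, we have $k\ge\sqrt\kappa$, $\rho^k\le e^{1-\tau}$, $\theta_1<\gamma$, and

$$\frac{t\theta_1}{\sqrt{\gamma L}}=180\tau e^{-2\tau}\le\frac14.$$

Lemma 10 gives $r_k(\theta_1)^2\ge3/4$ and, on $[\gamma,L]$,

$$a\,r_k(a)^2\le16\gamma e^{2-2\tau}(1+e^{-3})^2\le131\gamma e^{-2\tau}.$$

So the polynomial $u=r_k^2/r_k(\theta_1)^2$ has degree at most $t$ and satisfies $0\le a\,u(a)<\theta_1$ on $[\gamma,L]$. Hence $P_{\theta_1,u}<0$ there, and $J(\theta_1)<0$. But $J$ is concave, with $J(0)\ge0$ and $J(\theta)\ge0$. It follows that $\theta<\theta_1$.

Now take $u=r_t/r_t(\theta)$. On $[\gamma,L]$, Lemma 10 gives

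$$a\,u(a)^2\le2\Lambda_t\,\frac{(1+e^{-2\tau})^2}{(1-180\tau e^{-2\tau})^2}.$$

In particular $u(a)^2\le29e^{-4\tau}$. By (6) and (7),

$$e_t\le\frac{(1+e^{-2\tau})^2\,\Lambda_t}{(1-180\tau e^{-2\tau})^2(1-29e^{-4\tau})}\le(1+600\tau e^{-2\tau})\Lambda_t\le2\Lambda_t.$$

The middle step uses $\tau\ge4$ and the inequality $(1-y)^{-2}\le1+28y/9$ on $[0,1/4]$. $\square$

### A.5 Proof of Theorem 4

**Large $\tau$.** Take an instance whose measure $\mu$ is the one in Lemma 10(iii). Since $P_{0,u}=au^2$, Lemma 2 gives

$$E_t\ge\Lambda_t^-\qquad\text{for all }t\ge1.\tag{12}$$

Together with Theorem 3(c), this proves the formula for $\tau\to\infty$.

**Small $\tau$.** Put $\ell=\ln(1/\tau)$. By (8), $X(D/(\gamma t^2))\le(2+o(1))\ell$. Since $\tanh$ is concave on $[0,\infty)$, the $\tanh^2$ term in Theorem 3(a) is at most $(1+o(1))\frac L2\tanh^2(\ell/t)$.

If $t\ge\sqrt\ell$, then $t\tanh(\ell/t)\to\infty$, so the term $3D/(8t(t+1))$ is negligible. If $t<\sqrt\ell$, then $\tanh(\ell/t)\to1$, and we use the bound $e_t\le L/2$ instead. This proves the upper bound.

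For the lower bound, use the instance of Section A.8(a), with $d$ so large that $\Gamma=\tau^{-2}$. The bound proved there holds for all feasible points of a space containing $\mathcal K_t(g)$, and hence for $z_t$.

**All $\tau$.** Let $\kappa\ge2$. The preceding bounds give the stated orders for $\tau\ge4$ and for $\tau\le\tau_0$, where $\tau_0>0$ is an absolute constant. For $\tau_0\le\tau\le4$, Theorem 3(a) gives $E_t=O(L/t^2)=O(\gamma)$, and (12) gives $E_t=\Omega(\gamma)$. The stated expressions are also of order $\gamma$ in this range. $\square$

### A.6 Proof of Theorem 5

Let $\tilde g=g+\sigma\omega$. For $d\ge3$, the density of $\omega^{(1)}$ is at most $\sqrt{d/(2\pi)}$. So $|\tilde g^{(1)}|\ge\sigma\delta/\sqrt d$ with probability at least $1-\delta$.

On this event, Lemma 1 places the perturbed instance in $\mathcal C(\tilde\gamma,\tilde\gamma+L)$ for some $\tilde\gamma\ge\sigma\delta/\sqrt d$. Thus $L/(\tilde\gamma t^2)\le\sqrt d/\delta$. Theorem 3(a), with $D=L$, bounds the error for the perturbed objective by

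$$\frac L{8t^2}\Big(3+X(\sqrt d/\delta)^2\Big).$$

The two objectives differ by at most $\sigma$ on the ball. Returning to $f$ therefore adds at most $2\sigma=2L/t^2$. $\square$

### A.7 Proof of Theorem 6

We need two lemmas. The first is the simulation argument credited in Section 2.3. We include a proof for an arbitrary fixed $g$.

**Lemma 11.** *Fix $(H,g)$ and an algorithm that uses at most $t-1$ products. Let $U$ be a Haar orthogonal matrix, and let $\hat z$ be the output on $(UHU^\intercal,Ug)$. On an enlarged probability space, there are independent standard Gaussian vectors $\xi_1,\dots,\xi_t$ such that, almost surely,*

$$U^\intercal\hat z\in\mathcal V:=\mathcal K_t(g)+\sum_{j=1}^t\mathcal K_t(\xi_j).$$

*Proof.* Condition on the algorithm's random seed. We may assume that it makes exactly $t-1$ queries, and we count its output as query number $t$.

We reveal $U$ gradually. At each stage $U$ is known on a subspace $V$, and it is conditionally uniform among the orthogonal matrices with that restriction. This property persists when we reveal $Uy$ or $U^\intercal x$ for a vector determined by the past. Initially $V=\operatorname{span}\{g\}$.

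Let $x$ be query $j$. If $x\in UV$, draw $\xi_j$ independently. Otherwise let $x'$ be the normalized component of $x$ orthogonal to $UV$, and reveal $U^\intercal x'$. This vector is conditionally uniform on the unit sphere of $V^\perp$. Multiply it by an independent $\chi$ variable with $\dim V^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $V$. Call the result $\xi_j$.

In both cases $\xi_j$ is standard Gaussian and independent of the past, and $U^\intercal x\in V+\operatorname{span}\{\xi_j\}$. Add $U^\intercal x$ to $V$. If $j<t$, reveal the answer $U(HU^\intercal x)$ and add $HU^\intercal x$ to $V$.

By induction, just before query $j$ we have $V\subseteq\mathcal K_j(g)+\sum_{i<j}\mathcal K_j(\xi_i)$. The case $j=t$ proves the lemma. $\square$

The class $\mathcal C(\gamma,L)$ is invariant under rotations. Suppose that, with probability at least $p$, every feasible point of $\mathcal V$ obeys some lower bound on the error. Averaging over $U$ then gives a fixed instance on which the algorithm obeys the same bound with probability at least $p$. So it suffices to study $\mathcal V$.

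**Lemma 12.** *Let $m\ge36(t+1)$, let $v\in\mathbb R^m$ be a unit vector, and let $\xi_1,\dots,\xi_t$ be independent standard Gaussian vectors in $\mathbb R^m$. With probability at least $1-2e^{-m/72}$, all real $c_0,\dots,c_t$ satisfy*

$$\Big\|c_0v+\sum_{j\ge1}c_j\xi_j\Big\|^2\ge\frac14\Big(c_0^2+m\sum_{j\ge1}c_j^2\Big).$$

*Proof.* By rotation invariance we may take $v=\xi_0/\|\xi_0\|$ for another independent Gaussian vector $\xi_0$. With probability at least $1-2e^{-x^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix with $k\le m$ lie within $\sqrt k+x$ of $\sqrt m$ (Davidson & Szarek, 2001, Theorem II.13).

Take $k=t+1$ and $x=\sqrt m/6$. Then the singular values of $[\xi_0,\dots,\xi_t]$ lie in $[\frac23\sqrt m,\frac43\sqrt m]$. In particular $\|\xi_0\|\le\frac43\sqrt m$, and the claim follows. $\square$

*Proof of Theorem 6.* Choose an instance $(H_0,g_0)$ in $\mathcal C(\gamma,L)$ with $e_t>\epsilon$. Let $\lambda$ be its multiplier, and let $\theta<L$ be a maximizer from Lemma 2.

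Pick distinct numbers $b_1,\dots,b_t$ in $[\max\{\gamma,\theta\},L]$. Let $B$ be diagonal, with each $b_i$ repeated $m$ times, and set

$$H=H_0\oplus(B-\lambda I),\qquad g=g_0\oplus0.$$

By Lemma 1, the minimizer is the old one padded with zeros, and the multiplier is unchanged. So the new instance lies in $\mathcal C(\gamma,L)$.

Write a feasible $z\in\mathcal V$ as $(x+y_0,\,y_1)$. Here $x$ lies in the Krylov space of the original instance, and $(y_0,y_1)=\sum_jw_j(A)\xi_j$ with $\deg w_j<t$.

As $m\to\infty$, the following two events have probability tending to one. First, the conclusion of Lemma 12 holds on all $t$ new blocks. Second, the component of every $\xi_j$ in the original space has norm at most $m^{1/4}$. The first event gives

$$1\ge\|y_1\|^2\ge\frac m4\sum_{i,j}w_j(b_i)^2.$$

A polynomial of degree less than $t$ is determined by its values at the $b_i$. Hence $\|y_0\|=O(m^{-1/4})$, uniformly in $z$, with a constant independent of $m$.

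Let $G$ be the quadratic in braces in (5) for the original instance. Because $z$ is feasible, replacing the coefficient $\lambda$ of the last term of (4) by $\theta$ cannot increase that term. Using $\|x+y_0\|\le1$ and $B\succeq\theta I$, we get

$$2\big(f(z)-f(s)\big)\ge G(x+y_0)+y_1^\intercal(B-\theta I)y_1\ge G(x)-O(m^{-1/4})\ge2e_t-O(m^{-1/4}).$$

For large $m$ this exceeds $2\epsilon$, and the two events hold with probability at least $1-\delta$. $\square$

### A.8 Proof of Theorem 7

**Part (a).** Let $\Gamma$ be large, and put

$$\eta=e^{-\sqrt{\ln\Gamma}},\qquad\psi=\frac{\ln(\eta\Gamma)}{2t},\qquad\theta=L\tanh^2\psi,\qquad m=\Big\lfloor\frac{d-1}t\Big\rfloor.$$

Then $t\psi\ge1$, so $\theta\ge L\tanh^2(1/t)\ge L/(2t^2)$. Also $m\ge d/(2t)\ge\Gamma^2t/2$. Therefore

$$\frac\gamma\theta\le\frac2\Gamma,\qquad\frac1{\psi m}\le\frac2{\Gamma^2}.\tag{13}$$

Let $a_1,\dots,a_t\in[\theta,L]$ be the zeros of $T_t\circ x_\theta$. By (10), $\sum_i1/a_i\le t/\sqrt{\theta L}$. Hence $\sum_ia_i^{-2}\le t\psi/\theta^2$. Put

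$$\nu=\frac\eta{\sum_ia_i^{-2}}\ge\frac{\eta\theta^2}{t\psi}.$$

*The instance.* Let $A$ be diagonal with first entry $\gamma$, followed by $t$ blocks $a_iI_m$. Any remaining entries equal $L$. Let $s=(\sqrt{1-\eta},\,s_\perp)$, where $s_\perp$ has norm $\sqrt\nu/a_i$ on block $i$ and vanishes on the remaining coordinates. Then $\|s_\perp\|^2=\eta$ and $\|s\|=1$.

Put $H=A-\theta I$ and $g=-As$. By Lemma 1, $s$ is a global minimizer with multiplier $\theta$. The vector $g$ has norm $\sqrt\nu$ on each block, and $|g^{(1)}|\le\gamma$. For feasible $z=(z^{(1)},z_\perp)$, identity (4) gives

$$2\big(f(z)-f(s)\big)\ge\theta\big(\|z_\perp-s_\perp\|^2+1-\|z\|^2\big)\ge\theta\big(1-(z^{(1)})^2-2\sqrt\eta\big).\tag{14}$$

*The first coordinate is small on $\mathcal V$.* The polynomials $1,\sqrt2T_1,\dots,\sqrt2T_{t-1}$ are orthonormal for the uniform measure on the zeros of $T_t$. Also $1\le x_\theta(\gamma)\le x_\theta(0)=\cosh2\psi$. So for $\deg w<t$, Cauchy–Schwarz gives

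$$w(\gamma)^2\le\frac Kt\sum_iw(a_i)^2,\qquad K:=2\sum_{k=0}^{t-1}e^{4k\psi}\le\frac{e^{4t\psi}}{2\psi}=\frac{\eta^2\Gamma^2}{2\psi}.$$

Apply Lemma 12 on each block, with $v$ the direction of $g$ in that block. Apply Markov's inequality to $\sum_j(\xi_j^{(1)})^2$. With probability at least $1-2te^{-m/72}-\eta=1-o(1)$, the conclusion of the lemma holds on every block and this sum is at most $t/\eta$.

On this event, let $z=w_0(A)g+\sum_{j\ge1}w_j(A)\xi_j$ be a feasible point of $\mathcal V$. Then

$$1\ge\frac14\sum_i\Big(\nu w_0(a_i)^2+m\sum_{j\ge1}w_j(a_i)^2\Big)\ge\frac t{4K}\Big(\nu w_0(\gamma)^2+m\sum_{j\ge1}w_j(\gamma)^2\Big).$$

We have $z^{(1)}=w_0(\gamma)g^{(1)}+\sum_{j\ge1}w_j(\gamma)\xi_j^{(1)}$. By Cauchy–Schwarz and (13),

$$(z^{(1)})^2\le\frac{4K}t\Big(\frac{\gamma^2}\nu+\frac t{\eta m}\Big)\le2\eta\Gamma^2\Big(\frac{\gamma^2}{\theta^2}+\frac1{\psi m}\Big)\le12\eta.$$

By (14), the error is at least $\frac\theta2(1-12\eta-2\sqrt\eta)$. Finally, concavity of $\tanh$ gives

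$$\theta\ge\Big(1-\frac1{\sqrt{\ln\Gamma}}\Big)^2L\tanh^2\Big(\frac{\ln\Gamma}{2t}\Big).$$

This proves (a).

**Part (b).** Take $a_i$ and $\mu_i$ from Lemma 10(iii), and put $m=\lfloor d/(t+1)\rfloor$. Let $H=A$ consist of the blocks $a_iI_m$, with any remaining diagonal entries equal to $L$. Let $s$ have norm $\sqrt{\mu_i}$ on block $i$ and vanish elsewhere, and put $g=-As$. Then $s$ is the minimizer, with multiplier zero.

For $C_1$ large enough, the conclusion of Lemma 12 holds on all blocks with probability at least $0.9$, taking $v$ along $s$ in each block. For $z\in\mathcal V$ we have

$$z-s=-u(A)s+\sum_{j\ge1}w_j(A)\xi_j,\qquad u(a)=1+a\,w_0(a).$$

Hence

$$2\big(f(z)-f(s)\big)=(z-s)^\intercal A(z-s)\ge\frac14\sum_i\mu_ia_iu(a_i)^2\ge\frac{\Lambda_t^-}2.\qquad\square$$

### A.9 Proof of Theorem 8

**Part (a), upper bound.** If $\epsilon<\gamma$, Theorem 3(c) shows that $O(\sqrt\kappa\ln(2+\gamma/\epsilon))$ products suffice.

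Let $\epsilon\ge\gamma$. For $\gamma>0$ and $t\ge\sqrt{L/\epsilon}$, Theorem 3(a) and (8) give

$$e_t\le\frac L{2t^2}\Big(1+\ln^2\frac{8\epsilon}\gamma\Big).$$

So $O(\sqrt{L/\epsilon}\,\ln(2+\epsilon/\gamma))$ products suffice. For finite $d$, Theorem 5 shows that $O(\sqrt{L/\epsilon}\,\ln d)$ products suffice. The smaller of these two bounds is $O(N)$.

**Part (a), lower bound.** Suppose first that $\epsilon<e^{-20}\gamma$. Take $t=\lfloor\sqrt\kappa\ln(\gamma/\epsilon)/10\rfloor$, so that $t\asymp N$ and $\tau\ge1$. For $C$ large, Theorem 7(b) applies and forces error at least

$$\Lambda_t^-/4\ge\gamma e^{-5\tau}/6\ge\sqrt{\gamma\epsilon}/6>\epsilon.$$

Hence $Q_d(\epsilon)\ge t$.

Now suppose that $\epsilon\ge e^{-20}\gamma$. Put $M=2+\min\{\epsilon/\gamma,d\}$, so that $N\asymp\sqrt{L/\epsilon}\,\ln M$. Take $t=\lfloor\alpha\sqrt{L/\epsilon}\,\ln M\rfloor$ for a small absolute constant $\alpha$. Choosing $c$ after $\alpha$ ensures that $t\ge1$ and $t\asymp N$. Using $d\ge N^3$, we have

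$$\frac\kappa{t^2}=\Omega\Big(\frac M{\alpha^2\ln^2M}\Big),\qquad\frac{\sqrt d}t=\Omega\Big(\frac{d^{1/6}}\alpha\Big).$$

So $\Gamma=\Omega(M^{1/6}/\alpha)$. When $d=\infty$, we apply this in a sufficiently large finite dimension.

For $\alpha$ small, $\Gamma$ exceeds both $M^{1/6}$ and any prescribed constant. With probability at least $1/2$, Theorem 7(a) then forces error at least

$$\frac L4\tanh^2\Big(\frac{\ln M}{12t}\Big)\ge\min\Big\{\frac L8,\ \frac\epsilon{1152\,\alpha^2}\Big\}>\epsilon.$$

Again $Q_d(\epsilon)\ge t$.

**Part (b).** The sequence $E_t$ is nonincreasing, and Theorem 4 gives $E_t\asymp\gamma\rho^{2t}$ for $\tau\ge1$. Hence

$$t_\epsilon=\frac{\ln(\gamma/\epsilon)+O(1)}{2\ln(1/\rho)}+O(1).$$

Since $\ln(1/\rho)$ is bounded for $\kappa\ge2$, the claim follows from (9).

**Part (c).** Put $M=\min\{\epsilon/\gamma,\sqrt d\}$, which tends to infinity. Fix $\alpha>0$, and let $t=\lceil\alpha\sqrt{L/(8\epsilon)}\,\ln M\rceil$.

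The hypotheses give $\ln(\kappa/t^2)\sim\ln(\epsilon/\gamma)$ when $\gamma>0$, and $\ln(\sqrt d/t)\sim\ln\sqrt d$ when $d<\infty$. Hence $\ln\Gamma\sim\ln M$ and $(\ln\Gamma)/t\to0$. By Theorem 7(a), every algorithm with $t-1$ products has error at least $(1-o(1))\epsilon/\alpha^2$ on some instance, with probability $1-o(1)$.

Conversely, $t$ products give error at most $(1+o(1))\epsilon/\alpha^2$. This follows from Theorem 3(a) when $M=\epsilon/\gamma$, and from Theorem 5 with $\delta=1/3$ when $M=\sqrt d$. Letting $\alpha$ approach one from below and from above completes the proof. $\square$
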